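# Learning from Ranked Lists with Cascaded Cutoffs: Minimax Rates for Gaussian Means and Bounds for Entity Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a query, a search engine returns documents that become less likely to be relevant as the rank grows. The usual way to learn from such a list is to cut it off and pool what remains. We ask when this is optimal, assuming that the relevance probability of each rank is known and that the irrelevant documents are arbitrary.

For the mean of an $m$-dimensional Gaussian with identity covariance, we determine the minimax squared error (at confidence $9/10$, capped at $1$) up to universal constants, for every sequence of relevance probabilities. This closes a gap of order $\sqrt m$ in the known bounds. If the irrelevant documents may depend on the relevant ones, one cutoff is optimal. If the documents are independent, the rate is a sum of $1+\log^*m$ terms, and it is attained by RankCascade, which prunes candidates at several cutoffs. There are lists on which this rate is of order $\delta^2\log^*m$, while the best fixed cutoff gives $\delta^2\log m$.

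The difference is larger for entity networks. Consider discrete Gaussian copula models with fixed bounds on degree, conditioning, margins and link strength, and independent documents whose relevance decays as $0.99\,i^{-\gamma}$ with $0<\gamma<1$. The minimax number of wrong neighborhoods is then $\Theta(\log\log m)$, while every fixed cutoff gives $\Omega(m)$. Our results are statistical, and we do not claim efficient algorithms.

**Keywords:** ranked lists, heterogeneous contamination, minimax rates, network construction

## 1 Introduction

To summarize what a corpus says about a query, one must decide how far down the ranked list to read. The first documents returned for "diabetes" are almost all relevant, but they are too few to estimate the connections among thousands of entities. Further down there are many more documents, mostly about something else.

Yang et al. [16] make this choice the first step of their system SetEvolve. They seek an optimal cutoff, choose it through the ratio $n/\log m$ for $n$ documents and $m$ entities, and fit a Gaussian copula network to the retained documents. Their analysis assumes that every retained document comes from the target model. It leaves open how much can be learned from a ranked list, and whether any cutoff extracts all of it.

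**Related work.** Truncation of ranked lists is a standard problem in information retrieval [1, 15]. Statistically, a ranked list is a sample under Huber contamination whose rate varies with the index. For a common small rate $\epsilon$, the minimax squared error for a Gaussian mean is of order $m/n+\epsilon^2$ [7].

The closest work is by Chaudhuri, Li and Courtade [6], who study known, unequal rates. They find the minimax rates for bounded means and for univariate Gaussians, and their findings suggest that samples beyond a threshold can be discarded. For multivariate Gaussian means, their upper and lower bounds differ by a factor of order $\sqrt m$.

The idea of building a list from unreliable data and selecting from it with reliable data is due to Charikar, Steinhardt and Valiant [5]; see [10] for list decoding of Gaussians. Oblivious and adaptive contamination are known to differ for mean testing [4]. Copula networks for uncontaminated discrete data are treated in [11].

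**Present work.** Let rank $i$ be relevant with known probability $e^{-\beta_i}$. For the Gaussian mean, with squared errors capped at $1$, the best fixed cutoff has error of order
$$\mathcal C=\min_n\Big(\frac mn+\beta_n^2\Big).$$
We show that this is the minimax rate if irrelevant documents can be chosen after seeing the relevant ones (Theorem 2). Our main result (Theorem 1) is that for independent documents the minimax rate is instead
$$\mathcal R=\sum_{k=0}^{\log^*m}\ \max_{h\in B_k}\ \min_{n,\ 1\le g\le h}\Big(\frac{he^g}{n}+\frac{\beta_n^2}{g}\Big).$$
The blocks $B_k$ are obtained by cutting $\{1,\dots,m\}$ after $1,2,4,16,65536,\dots$. The sum cannot be replaced by its largest term. Over lists of length $N$, the largest factor lost by the best cutoff is of order $\min\{\sqrt m,\log(2+N/m)\}$.

The reason for the gain is that contamination can hide a large error among few alternatives, but only a small error among many. A deep part of the list therefore leaves few candidates, and a shallower part can prune them further.

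We also treat sparse, well-conditioned copula networks (Theorem 3). For exact recovery, a cutoff proportional to $\log m$, as in [16], is the right rule. If a few wrong neighborhoods are allowed and the documents are independent, it suffices to have a reliable first document and order $\log m$ relevant ones, which may be spread thinly through the list.

## 2 RankCascade

### 2.1 Overview

A *profile* is a known sequence $1\ge\alpha_1\ge\dots\ge\alpha_N>0$. Put
$$\beta_i=\log(1/\alpha_i),\qquad A_n=\sum_{i\le n}\alpha_i,\qquad \alpha_{N+1}=0,\qquad\beta_{N+1}=\infty.$$
Let $X_i^*\sim P$ and $\xi_i\sim\mathrm{Bernoulli}(\alpha_i)$ be independent. The document at rank $i$ is $X_i=X_i^*$ if $\xi_i=1$. Otherwise it is irrelevant, and is produced in one of two ways.

- Under **oblivious** contamination, it is drawn independently from an unknown law that may depend on $i$ and $P$. Equivalently, the $X_i$ are independent and the law of $X_i$ dominates $\alpha_iP$.
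- Under **adaptive** contamination, it is chosen by an adversary who knows $P$, the $\xi_i$ and the relevant documents.

A *cutoff rule* fixes $n$, possibly using the profile, and outputs a symmetric function of $X_1,\dots,X_n$.

The letters $c,C$ denote positive constants. They are universal for the Gaussian mean. For networks they depend only on the parameters $d,K,p$ of Section 2.3.

### 2.2 Entity Score Estimation

Here $P=P_\mu=\mathcal N(\mu,I_m)$, where $\mu\in\mathbb R^m$ holds the mean scores of $m$ entities in relevant documents. Let $R_{\rm obl}$ be the infimum of those $r$ for which some estimator satisfies
$$\Pr(\|\hat\mu-\mu\|^2\le r)\ge9/10$$
for every $\mu$ and every oblivious contamination, with the infimum capped at $1$. Define $R_{\rm ad}$ likewise for adaptive contamination, and $R_{\rm cut}$ for cutoff rules under oblivious contamination.

RankCascade repeatedly shortens a list of candidates. The errors of successive steps must add, because losing a constant factor at each step would change the rate. For this we use a version of the inequality behind Audibert's star algorithm [2, 12].

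**Lemma 1.** *Let $\mathcal L\subset\mathbb R^m$ be finite, and let $a\in\mathcal L$ be nearest to $\theta\in\mathbb R^m$. There is $b\in\mathcal L$ such that $f=(a+b)/2$ satisfies*
$$\|\theta-y\|^2\ge\|\theta-f\|^2+\tfrac1{18}\|y-f\|^2\qquad\text{for all }y\in\mathcal L.$$

*Proof.* Put $e(y)=\|\theta-y\|^2-\|\theta-a\|^2$. Among the points of $\mathcal L$ with $e(y)\le\|y-a\|^2/4$, let $b$ be farthest from $a$, and put $r=\|b-a\|$. Then $e(f)=e(b)/2-r^2/4\le-r^2/8$.

If $\|y-a\|\le r$, then $\|y-f\|\le3r/2$ and $e(y)-e(f)\ge r^2/8\ge\|y-f\|^2/18$. Otherwise $e(y)>\|y-a\|^2/4\ge\|y-f\|^2/9$. ∎

For $\mathcal L=\mathbb R^m$ we take $a=b=f=\theta$, and the same inequality holds.

**A pruning step** has integer parameters $1\le g\le h$ and $1\le n\le N$, and *cost*
$$\psi(h,g,n)=\frac{he^g}{n}+\frac{\beta_n^2}{g}.$$
Its input is a set $\mathcal L$ with $|\mathcal L|\le e^h$, or $\mathcal L=\mathbb R^m$ with $h=m$. It uses a fixed set of at least $n/2$ of the top $n$ documents, with empirical law $\hat P$. Put
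$$M=\lceil e^{g/5}\rceil,\qquad \eta=C_1\sqrt{M^3h/n},\qquad \delta=\frac{2(\beta_n+M\eta)}{c_0\sqrt{\log M}},$$
where $C_1$ is large and $c_0$ is the constant of Lemma 3 below. Then $\delta^2\le C\psi(h,g,n)$.

Let $\mathcal E$ consist of the intersections of at most $M$ open or closed halfspaces whose normals lie in a common subspace spanned by at most $2M$ points of $\mathcal L$. Call $\theta$ *feasible* if
$$\hat P(E)\ge\alpha_nP_\theta(E)-\eta\qquad\text{for all }E\in\mathcal E.\tag{1}$$
Start with $\mathcal L'=\emptyset$. While some feasible rational point satisfies
$$\operatorname{dist}^2(\theta,\mathcal L')>\operatorname{dist}^2(\theta,\mathcal L)+18\delta^2,\tag{2}$$
take the first such point in a fixed enumeration and add its midpoint $f$ from Lemma 1 to $\mathcal L'$. Output $\mathcal L'$, or $\{0\}$ if it is empty.

**A cascade** has integers $m=h_0>h_1>\dots>h_J=1$ and cutoffs $n_1>\dots>n_J$ that are powers of two. (If $m=1$, it has one step with $h_0=h_1=1$.) It starts from $\mathbb R^m$. Step $j$ prunes with parameters $(h_{j-1},h_j,n_j)$ and uses the ranks in $(n_j/2,n_j]$.

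### 2.3 Network Construction

We consider one time window. A relevant document is a vector of counts $Y_v=f_v(Z_v)$. The $f_v$ are unknown nondecreasing functions, and $Z\sim\mathcal N(0,\Sigma)$ has unit variances. The network $G$ is the off-diagonal support of $\Theta=\Sigma^{-1}$. For known $d\ge1$, $K\ge2$ and $p,\kappa\in(0,1/2]$, we assume:

- $G$ has maximum degree at most $d$, and $|\Theta_{uv}|\ge\kappa$ on its links;
- the eigenvalues of $\Sigma$ lie in $[1/K,K]$;
- $\Pr(Y_v>0)\in[p,1-p]$ for every $v$.

The *error* of an estimate is the number of entities whose neighborhood it gets wrong.

A *cell* is a set $e$ of one or two entities. For a document, let $x_e=1$ if it contains every entity of $e$, and $x_e=0$ otherwise. The *table* of a model is $t=(\mathbb Ex_e)_e$. Let $\mathcal T$ be the compact set of tables of admissible models, and let $t^*$ be the true table.

Write $D_\omega(t,t')$ for the largest number of disjoint cells on which $|t_e-t'_e|>\omega$. Splitting such a family in two gives
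$$D_{\omega+\omega'}(t,t'')\le D_\omega(t,t')+D_{\omega'}(t',t'').\tag{3}$$
For each unordered pair of tables, fix a family $F$ attaining $D_\omega(t,t')$. A document *prefers $t$ to $t'$ at level $\omega$* if
$$\sum_{e\in F}\operatorname{sgn}(t_e-t'_e)\Big(x_e-\frac{t_e+t'_e}2\Big)>0.$$
It cannot prefer each table to the other.

**Lemma 2.** *There is $\varepsilon=c\kappa\le1$ such that the following hold for $t,t'\in\mathcal T$.*

*(a) Their networks have different neighborhoods at no more than $CD_{45\varepsilon}(t,t')$ entities.*

*(b) If $D_{\omega/4}(t,t^*)\le\omega D_\omega(t,t')/8$, a relevant document prefers $t$ to $t'$ at level $\omega$, except with probability at most $\exp(-\omega^2D_\omega(t,t')/(32K^2))$.*

*Proof.* (a) The event $Y_v>0$ says that $Z_v$ exceeds a threshold, and the thresholds are bounded in terms of $p$. Also $|\Sigma_{uv}|\le1-1/K$. The derivative of $t_{\{u,v\}}$ in $\Sigma_{uv}$ is the bivariate normal density at the thresholds, so it is bounded below. Hence $\Sigma_{uv}$ is a $C$-Lipschitz function of $(t_{\{u\}},t_{\{v\}},t_{\{u,v\}})$.

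Take a family attaining $D=D_{45\varepsilon}(t,t')$. It covers a set $U$ of at most $2D$ entities, and the tables agree within $45\varepsilon$ on all cells that avoid $U$. Let $W$ consist of $v$ and its neighbors in both networks. For all but $(2d+1)|U|$ entities $v$, the set $W$ avoids $U$.

Row $v$ of $\Theta$ is supported on $W$, so it is given by row $v$ of $(\Sigma_{WW})^{-1}$. The same holds for the second model. When $W$ avoids $U$, the two rows therefore differ by at most $C\varepsilon<\kappa$, and have the same support.

(b) The sum that defines preference has mean at least
$$\omega|F|/2-\omega|F|/4-D_{\omega/4}(t,t^*)\ge\omega|F|/8.$$
We use the Gaussian Hölder inequality of [8]: if a centered Gaussian vector with blocks $Z_e$ has covariance at most $q$ times its block-diagonal part, then
$$\mathbb E\prod_e\varphi_e(Z_e)\le\prod_e\big(\mathbb E\varphi_e(Z_e)^q\big)^{1/q}\qquad\text{for all }\varphi_e\ge0.$$
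Here $q=K^2$ is admissible. By Hoeffding's lemma, the centered sum has moment generating function at most $\exp(K^2|F|\lambda^2/8)$. Chernoff's bound finishes the proof. ∎

Given a depth $n$, put
$$k_0=\lceil8\varepsilon^{-2}\log(2m)\rceil,\qquad\tau=\frac{A_n}{100n},\qquad s=4K^2\varepsilon^{-2}\log(1/\tau).$$
For networks, RankCascade has three stages. The second is a multiplicative weights method [13].

1. **Propose.** For every set of $k_0$ documents of even rank at most $n$, take a table in $\mathcal T$ nearest to their empirical table in the maximum norm. These tables form $\mathcal L$. Define the ball $\mathcal B(t)=\{t'\in\mathcal L:D_{4\varepsilon}(t,t')\le s\}$.

2. **Shorten.** Start with the uniform law on $\mathcal L$ and process the odd ranks $3\le i\le n$. Let $\pi_i$ be the current law. Call $t$ a *winner* if document $i$ prefers it, at level $4\varepsilon$, to all tables outside a set of $\pi_i$-mass at most $4\tau^2$. Multiply the weights of the winners by $1/\tau$ and normalize. At the end, let $\bar\pi$ be the average of the $\pi_i$ with weights proportional to $\alpha_i$. The *shortlist* is a maximal set of tables in $\mathcal L$ whose balls are disjoint and each have $\bar\pi$-mass at least $\tau^2/8$.

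3. **Select.** Find a shortlisted $\hat t$ that document $1$ prefers, at level $36\varepsilon$, to every shortlisted $t'$ with $D_{36\varepsilon}(\hat t,t')\ge s/\varepsilon$. Output its network, or the empty network if there is no such table.

### 2.4 Theoretical Analysis

Let $T_0=1$ and $T_{k+1}=2^{T_k}$, and let $\log^*m$ be the least $k$ with $T_k\ge m$. Put $B_0=\{1\}$, and let $B_k$ be the set of integers in $(T_{k-1},\min\{T_k,m\}]$. Define
$$\rho(h)=\min_{1\le n\le N,\ 1\le g\le h}\psi(h,g,n),\qquad\rho_k=\max_{h\in B_k}\rho(h),\qquad\mathcal R=\sum_{k=0}^{\log^*m}\rho_k.$$

**Theorem 1.** *For every $m$ and every profile, $R_{\rm obl}\asymp\min\{1,\mathcal R\}$.*

**Theorem 2.** *For every $m$ and every profile, $R_{\rm ad}\asymp R_{\rm cut}\asymp\min\{1,\mathcal C\}$, where $\mathcal C=\min_{1\le n\le N}(m/n+\beta_n^2)$.*

**Theorem 3.** *In the model of Section 2.3, let $m\ge C$ and $\ell=\kappa^{-2}\log m$.*

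*(a) If $n\ge C\ell$ and $\beta_n\le c\kappa$, a cutoff rule recovers $G$ exactly with probability at least $9/10$, under either contamination.*

*(b) If $A_n\ge C\ell$ and contamination is oblivious, RankCascade has error at most $C\kappa^{-3}(1+\beta_n)$ with probability at least $\alpha_1-1/100$.*

*(c) If $A_n\le c\ell$ and $\beta_{n+1}\ge\kappa$, then every estimator, on some oblivious instance, has error above $\frac12\lfloor\min\{m/4,\beta_{n+1}/\kappa\}\rfloor$ with probability at least $1/2$.*

*(d) If $n\le c\ell$ and $\alpha_{n+1}\le1/2$, then every estimator, on some adaptive instance, has error at least $m/20$ with probability at least $1/4$.*

By (a) and (c), exact recovery is decided, up to constants, by the relevance at depth of order $\ell$. By (b) and (c), for fixed $\kappa$ and a reliable first document, the error is governed by $\beta_n$ at the depth where $A_n$ reaches order $\ell$.

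We prove the upper bounds here and the lower bounds in Section 3. The first lemma shows that many separated Gaussians cannot fit under one density. The comparison in its proof is due to Mourtada [14].

**Lemma 3.** *There is $c_0>0$ with the following property. If $M\ge2$ points $\vartheta_j$ have pairwise distances at least $\delta$, where $\delta\le c_0$, and $\phi$ is the standard Gaussian density, then*
$$\log\int\max_j\phi(x-\vartheta_j)\,dx\ge c_0\delta\sqrt{\log M}.$$

*Proof.* The integral equals $\mathbb E\max_j\exp(W_j-\Gamma_{jj}/2)$, where $W\sim\mathcal N(0,\Gamma)$ and $\Gamma$ is the Gram matrix of the points. For $q\ge1$, the function $F(y)=(\sum_je^{qy_j})^{1/q}$ satisfies $\sum_k\partial_{jk}F=\partial_jF$, and $\partial_{jk}F\le0$ for $j\ne k$. Along a linear path of covariance matrices, Gaussian interpolation gives
$$\frac{d}{dt}\,\mathbb EF\big(W-\tfrac12\operatorname{diag}\Gamma\big)=-\frac14\sum_{j\ne k}(\dot\Gamma_{jj}+\dot\Gamma_{kk}-2\dot\Gamma_{jk})\,\mathbb E\,\partial_{jk}F.$$
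Letting $q\to\infty$ shows that the integral is nondecreasing in the pairwise distances. We may therefore take $W_j=\delta Z_j/\sqrt2$ with independent standard normal $Z_j$. By Jensen's inequality, the logarithm is at least $\delta\,\mathbb E\max_jZ_j/\sqrt2-\delta^2/4$. Finally, $\mathbb E\max_jZ_j\ge c\sqrt{\log M}$. ∎

**Lemma 4.** *Fix $\mathcal L$ and suppose $\psi(h,g,n)\le c$. Pruning outputs at most $e^g$ points, and one point if $g=1$. Under either contamination, with probability at least $1-e^{-h}/10$,*
$$\operatorname{dist}^2(\mu,\mathcal L')\le\operatorname{dist}^2(\mu,\mathcal L)+C\psi(h,g,n).$$

*Proof.* For finite $\mathcal L$, the class $\mathcal E$ has at most $e^{2Mh}(q+1)^{M(2M+1)}$ traces on $q$ points, so its VC dimension is at most $CM^3h$. For $\mathcal L=\mathbb R^m$, the same bound follows from the standard bound $CmM\log M$ for intersections of $M$ halfspaces.

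Apply the VC inequality [9] to the variables $\xi_i\mathbf 1\{X_i^*\in E\}$; its proof requires only independence. With the stated probability, their average is within $\eta/2$ of its mean for all $E\in\mathcal E$. This average is at most $\hat P(E)$, and its mean is at least $\alpha_nP_\mu(E)$. Hence all points near $\mu$ are feasible. When the procedure stops, (2) fails at the rational points near $\mu$, and so it fails at $\mu$. This gives the error bound.

It remains to show that the procedure stops before choosing $M$ points. Suppose it chooses $\theta_1,\dots,\theta_M$. Let $a_j,b_j,f_j$ be their points from Lemma 1, and let $V$ be the span of all $a_j$ and $b_j$. For $j<k$, put $u=f_j-a_k\in V$. By (2) and Lemma 1,
$$\|\theta_k-f_j\|^2-\|\theta_k-a_k\|^2>18\delta^2,\qquad\|\theta_j-f_j\|^2-\|\theta_j-a_k\|^2\le-\|u\|^2/18.$$
Subtracting gives
$$2\langle\theta_j-\theta_k,u\rangle>18\delta^2+\|u\|^2/18\ge2\delta\|u\|.$$
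So the projections $\vartheta_j$ of the $\theta_j$ on $V$ are $\delta$-separated.

Their Voronoi cells $E_j$, with ties broken by index, partition $\mathbb R^m$ and belong to $\mathcal E$. They depend only on the projection on $V$, so
$$S:=\sum_jP_{\theta_j}(E_j)=\int\max_j\phi(x-\vartheta_j)\,dx.$$
Summing (1) over the pairs $(\theta_j,E_j)$ gives $1\ge\alpha_nS-M\eta$, and hence $\log S\le\beta_n+M\eta$. But $\delta\le c_0$, so Lemma 3 gives $\log S\ge2(\beta_n+M\eta)$, a contradiction.

Thus $|\mathcal L'|\le M-1\le e^g$, and $M=2$ when $g=1$. ∎

**Proof of the upper bound in Theorem 1.** We first show that for any chain $m=h_0>\dots>h_J=1$ and any $n_1,\dots,n_J\le N$,
$$R_{\rm obl}\le C\sum_j\psi(h_{j-1},h_j,n_j).\tag{4}$$
We may assume that the sum is small, since $R_{\rm obl}\le1$.

Rounding each $n_j$ down to a power of two at most doubles the sum. If $n_j\le n_{j+1}$, replace steps $j$ and $j+1$ by the single step $(h_{j-1},h_{j+1},n_j)$. The first term of its cost is at most that of step $j$, and the second is at most that of step $j+1$. After repeated merging we have a cascade.

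Its steps use disjoint documents, so under oblivious contamination each input list is independent of the documents that prune it. The error bounds of Lemma 4 add up, and the failure probabilities sum to at most $\sum_{h\ge1}e^{-h}/10<1/10$. This proves (4).

If $m=1$, one step of cost $\rho_0$ suffices. Otherwise it is enough to show that from any $H\in B_k$ with $k\ge1$, we can reach an integer at most $T=T_{k-1}$ at cost at most $4\rho_k$.

Let $h$ be the smallest integer in $(T,H]$ that either equals $H$ or can be reached from $H$ in one step of cost at most $2\rho_k$. Let $(g,n)$ attain $\rho(h)$. If $g>2T$, then $H\le e^T$ gives
$$\psi(H,g-T,n)\le e^g/n+2\beta_n^2/g\le2\rho_k.$$
Since $T<g-T<h$, this contradicts the choice of $h$. So $g\le2T$, and the step from $h$ to $\lceil g/2\rceil\le T$ costs at most $2\rho_k$. ∎

**Proof of the upper bounds in Theorem 2.** Prune $\mathbb R^m$ once with $g=1$, using all of the top $n$ documents. This is a cutoff rule, and Lemma 4 applies under either contamination. ∎

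**Proof of Theorem 3(a).** By Hoeffding's inequality, the empirical table of $k_0$ independent draws from $P$ is within $\varepsilon/2$ of $t^*$, except with probability at most $1/(8m^2)$. By Markov's inequality, at most $\varepsilon k_0$ of the top $k_0$ documents are irrelevant, with probability at least $0.99$. On both events, a table in $\mathcal T$ nearest to their empirical table is within $3\varepsilon$ of $t^*$. Apply Lemma 2(a). ∎

**Proof of Theorem 3(b).** Write $A=A_n$. In each of the first two stages, the ranks used have total relevance at least $(A-2)/2\ge A/4$. Except with probability $e^{-cA}+1/(8m^2)$, the first stage sees at least $k_0$ relevant documents and produces a table $t^\circ\in\mathcal L$ with $D_\varepsilon(t^\circ,t^*)=0$. Condition on such an outcome.

Consider a round of the second stage, and let $w$ be the mass of the winners. Of any two winners, at least one is not preferred to the other. Hence $w^2\le2w\cdot4\tau^2$, and the normalizing factor is at most $1+8\tau$. If $t^\circ$ wins $W$ rounds, it follows that
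$$\tau^{-W}\le|\mathcal L|e^{8\tau n}\le(en/k_0)^{k_0}e^{0.08A}.$$
Since $\tau\le1/100$ and $A/k_0$ is large,
$$W\le k_0+k_0\log(A/k_0)+0.02A<A/32.\tag{5}$$

Call round $i$ *light* if $\pi_i(\mathcal B(t^\circ))\le\tau^2$. By Lemma 2(b), a relevant document fails to prefer $t^\circ$ to a given table outside $\mathcal B(t^\circ)$ with probability at most $\tau^2$. By Markov's inequality, $t^\circ$ wins a light round $i$ with conditional probability at least $\alpha_i/2$.

Let $\Lambda$ be the sum of $\alpha_i$ over the light rounds. Successive conditioning gives $\mathbb E[2^{-W}e^{\Lambda/4}]\le1$. Together with (5), this gives $\Pr(\Lambda\ge A/8)\le e^{-A/128}$.

If $\Lambda<A/8$, then $\bar\pi(\mathcal B(t^\circ))\ge\tau^2/8$. By maximality, the ball of some shortlisted $\tilde t$ meets $\mathcal B(t^\circ)$. By (3), $D_{9\varepsilon}(\tilde t,t^*)\le2s$.

The shortlist has at most $8/\tau^2$ members and is independent of document $1$. If that document is relevant, Lemma 2(b) shows that $\tilde t$ fails each comparison of the third stage with probability at most $\tau^4$. So $\tilde t$ qualifies, except with probability $8\tau^2$.

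In that case any qualifying $\hat t$ has $D_{36\varepsilon}(\hat t,\tilde t)<s/\varepsilon$, and hence $D_{45\varepsilon}(\hat t,t^*)\le3s/\varepsilon$. Lemma 2(a) and $n/A\le e^{\beta_n}$ give the error bound. The failure probabilities total at most $1-\alpha_1+1/100$. ∎

## 3 Synthetic Instances

This section proves the lower bounds.

**Hiding one block of coordinates.** Say that a law $Q$ is obtained from $P$ at *price* $b$ if $Q\ge e^{-b}P$. Prices add under products of laws. The document at rank $i$ can be given any law whose price is at most $\beta_i$.

**Lemma 5.** *Let $0<\delta^2\le10^{-5}\min\{1,\rho(h)\}$ and $\nu=h/(2200\delta^2)$. Let $\theta$ be uniform on $\{\pm\delta/\sqrt h\}^h$. There are laws $Q_{i,\theta}$, obtained from $\mathcal N(\theta,I_h)$ at price*
$$b_i=\begin{cases}0,&i\le\nu,\\ 4\delta\sqrt{\min\{h,\log(ei/\nu)\}},&i>\nu,\end{cases}$$
*such that $b_i\le\beta_i/3$ for all $i$. Given independent draws from these laws, every estimator gets an expected fraction at least $0.45$ of the signs of $\theta$ wrong.*

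*Proof.* Write $P_\theta=\mathcal N(\theta,I_h)$. There are three ranges of ranks.

If $i\le\nu$, take $Q_{i,\theta}=P_\theta$. Its Kullback–Leibler divergence from $P_0$ is $\delta^2/2$.

If $i>\nu$ and $\log(ei/\nu)\ge h$, take the density proportional to $\max_\vartheta\phi(x-\vartheta)$, where $\vartheta$ ranges over the hypercube. It does not depend on $\theta$. With $\Phi$ the normal distribution function, its normalizing constant is $(2\Phi(\delta/\sqrt h))^h\le e^{\delta\sqrt h}$. So its price is at most $b_i$.

Otherwise put $z=2\sqrt{\log(ei/\nu)}\ge2$ and
$$L=\frac{dP_\theta}{dP_0},\qquad u=(e^{-\delta z}L-1)_+,\qquad\frac{dQ_{i,\theta}}{dP_0}=\frac{1+u}{1+\mathbb E_0u}.$$
Since $\mathbb E_0u\le\mathrm{TV}(P_\theta,P_0)\le\delta$, the price is at most $\delta(z+1)\le b_i$. Under $P_0$ we have $L=e^{\delta Z-\delta^2/2}$ with $Z$ standard normal, so $u\le\delta ye^y$ for $y=(Z-z)_+$. Bounding the divergence by the $\chi^2$ divergence gives
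$$\mathrm{KL}(Q_{i,\theta}\|P_0)\le\mathbb E_0u^2\le\delta^2e^{-z^2/2}\int_0^\infty y^2e^{2y}\phi(y)\,dy\le5\delta^2(\nu/i)^2.$$

Now $\sum_{i>\nu}(\nu/i)^2\le2\nu$. So the mutual information between $\theta$ and the data is at most $11\delta^2\nu=h/200$. The signs are independent, so their separate mutual informations with the data sum to at most $h/200$. By Pinsker's inequality, the total variation distance between the laws of the data given the two values of a sign is at most $1/10$ on average. This gives the fraction $0.45$.

Finally, for $i>\nu$ put $g=\min\{h,\lfloor\log(ei/\nu)\rfloor\}\ge1$. Then $he^g/i\le2200e\,\delta^2\le\rho(h)/2$. Since $\psi(h,g,i)\ge\rho(h)$, we get $\beta_i^2\ge g\rho(h)/2$. Hence $b_i^2\le32\delta^2g\le\beta_i^2/9$. ∎

**Proof of the lower bound in Theorem 1.** We hide many blocks at once, at a total price comparable to that of one block.

Call $k$ a *peak* if $\rho_k\ge2^{-|k-l|}\rho_l$ for every $l$. For any $k$, an index $l$ that maximizes $2^{-|k-l|}\rho_l$ is a peak, and $\rho_k\le2^{-|k-l|}\rho_l$. So the peaks carry at least a third of the sum $\mathcal R$.

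Keep the residue class of peaks modulo $5$ that carries the most. Within it, keep either the largest index or all the others, whichever carries more. The resulting set $\mathcal K$ satisfies $\sum_{k\in\mathcal K}\rho_k\ge\mathcal R/30$.

Let $h_k\in B_k$ attain $\rho_k$. Since $T_{k+1}\ge2T_k$, the last selection ensures that $\sum_{k\in\mathcal K}h_k\le m$. Give each $k\in\mathcal K$ its own $h_k$ coordinates. On them use Lemma 5 independently, with
$$\delta_k^2=10^{-5}\rho_k/\max\{1,\mathcal R\},$$
and write $\nu_k$ and $b_{ik}$ for its parameters. The remaining coordinates are standard normal.

For $l<k$ in $\mathcal K$, both indices are peaks and $k\ge l+5$. We have $T_{l+4}\ge2^{16T_l}\ge128T_le^{T_l}$, and each further term of the tower at least doubles. Therefore
$$\min\Big\{\frac{\nu_k}{\nu_l},\ \frac{\delta_k^2h_k}{\delta_l^2h_l}\Big\}\ge2^{-(k-l)}\frac{T_{k-1}}{T_l}\ge4e^{h_l}.\tag{6}$$

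Fix a rank $i$. Only the blocks with $\nu_k<i$ have a positive price. By (6), every such block $l$ other than the largest has $\log(i/\nu_l)\ge h_l$, and so $b_{il}=4\delta_l\sqrt{h_l}$. By (6) again, these prices at least double from one block to the next. Hence
$$\sum_kb_{ik}\le3\max_kb_{ik}\le\beta_i,$$
and the product law is a valid oblivious contamination.

Put $\Delta=\sum_{k\in\mathcal K}\delta_k^2\ge c\min\{1,\mathcal R\}$. Given $\hat\mu$, let $S$ be the sum over blocks of $\delta_k^2$ times the fraction of wrong signs in block $k$. Then $\|\hat\mu-\mu\|^2\ge S$, while $0\le S\le\Delta$ and $\mathbb ES\ge0.45\Delta$. So $\Pr(S\ge\Delta/4)>1/4$, which gives $R_{\rm obl}\ge\Delta/4$. ∎

**Adaptive contamination.** An adaptive adversary can make the tail of the list support exactly the alternative that the head cannot rule out. This works in any model.

**Lemma 6.** *Draw $\theta$ from a prior, draw $X_1,\dots,X_n$ independently from $P_\theta$, and draw $\theta'$ afresh from the posterior. For a metric $\mathsf d$, let*
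$$E=\{\mathsf d(\theta,\theta')>2r,\ \ \alpha_{n+1}(1+\mathrm{TV}(P_\theta,P_{\theta'}))\le1\}.$$
*There is an adaptive contamination under which every estimator satisfies $\Pr(\mathsf d(\hat\theta,\theta)>r)\ge\Pr(E)/2$.*

*Proof.* The adversary fills the irrelevant positions among the top $n$ with fresh draws from $P_\theta$, and then draws $\theta'$. On $E$, the law
$$\bar P=\frac{\max\{P_\theta,P_{\theta'}\}}{1+\mathrm{TV}(P_\theta,P_{\theta'})}$$
dominates $\alpha_iP_\theta$ for every $i>n$. So the remaining documents can be made independent with law $\bar P$, as in the two-point argument of [7].

On $E$, the joint law of $\theta$, $\theta'$ and the whole list is then invariant under exchanging $\theta$ and $\theta'$. No estimate is within $r$ of both. ∎

**Proof of the lower bounds in Theorem 2.** Let $n_*\le N+1$ be the first index with $\beta_{n_*}^2\ge m/n_*$, and put $r_*=\min\{1,m/n_*\}$. If $n_*>1$, then $\mathcal C\le2m/(n_*-1)$. So $\min\{1,\mathcal C\}\le4r_*$ in all cases.

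Apply Lemma 6 with $n=n_*-1$ and the prior $\mathcal N(0,\sigma^2I_m)$, where $\sigma^2=r_*/(20m)$. The posterior variance $v$ lies in $[\sigma^2/2,\sigma^2]$, and $\|\theta-\theta'\|^2\sim2v\chi_m^2$. With probability at least $0.7$ we have $\chi_m^2/m\in[1/100,10]$, and then
$$r_*/2000\le\|\theta-\theta'\|^2\le r_*,\qquad\mathrm{TV}(P_\theta,P_{\theta'})\le\sqrt{r_*}\le\beta_{n_*}.$$
Since $e^{-\beta}(1+\beta)\le1$, this proves $R_{\rm ad}\ge cr_*$.

Now consider a cutoff rule at $n$. Even on clean data, its squared error at confidence $9/10$ is at least $c\min\{1,m/n\}$. Put $j=\lfloor n/2\rfloor+1$ and $q=(1-\alpha_j)/20$. Choose Gaussians $P_\pm$ at total variation distance $q$, so that their means are at least $q$ apart. Write $P_\pm=(1-q)S_0+qS_\pm$ with probability laws $S_0,S_\pm$.

Under hypothesis $\pm$, give the ranks before $j$ the law $P_\pm$. Give the ranks from $j$ to $n$ the law
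$$qS_\pm+q'S_\mp+(1-q-q')S_0,\qquad q'=qn/\lceil n/2\rceil\le2q,$$
which dominates $\alpha_jP_\pm$.

The unordered sample can be generated from the numbers of draws from $S_+$ and from $S_-$. Apply the bound $\mathrm{TV}(\mathrm{Bin}(k,x),\mathrm{Poi}(kx))\le x$ of [3] to the total number of such draws in each group of ranks. By Poisson splitting, the pair of counts is within $4q$ of $\mathrm{Poi}(nq)^{\otimes2}$ under either hypothesis.

The two unordered samples are therefore within $8q\le0.4$ of each other, and the squared error is at least $cq^2\ge c'\min\{1,\beta_j^2\}$. Since $m/n\ge m/(2j)$, we obtain $R_{\rm cut}\ge c\min\{1,\mathcal C\}$. ∎

**Proof of Theorem 3(c) and (d).** Fix $k\le m/4$ entities and link them to distinct, uniformly random partners among the others. Give each link latent correlation $\kappa$, and put $Y_v=\mathbf 1\{Z_v>0\}$. Relative to the uniform law $U$ on $\{0,1\}^m$, the density is
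$$\prod_{uv\in G}\Big(1+\tfrac2\pi\arcsin(\kappa)\,(2Y_u-1)(2Y_v-1)\Big).$$
Thus $P\le e^{\kappa k}U$ and $\mathrm{KL}(P\|U)\le k\kappa^2$.

For (c), take $k=\lfloor\min\{m/4,\beta_{n+1}/\kappa\}\rfloor\ge1$. Give the ranks beyond $n$ the law $U$, and give the others the law $\alpha_iP+(1-\alpha_i)U$. The mutual information is at most $k\kappa^2A_n$. A fixed network has error at most $k/2$ with prior probability at most $2^k(m/2)^{-k/2}$. By Fano's inequality, any estimator achieves this error with probability at most
$$\frac{k\kappa^2A_n+\log2}{(k/2)\log(m/8)}\le\frac12.$$

For (d), take $k=\lfloor m/4\rfloor$. The same calculation applies to a posterior draw based on $n$ clean documents. That draw therefore has error above $k/2$ with probability at least $1/2$. Since $\alpha_{n+1}\le1/2$, Lemma 6 applies with $r=k/4\ge m/20$. ∎

## 4 Case Studies

**Slowly decaying relevance.** Let $m\ge3$, $\delta^2\le1/\log m$ and $N\ge m^2/\delta^2$, and take
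$$\beta_n^2=\delta^2\log(e+n\delta^2).$$
If $he^g/n<\delta^2$, then $\beta_n^2/g\ge\delta^2$, so $\rho(h)\ge\delta^2$. Taking $g=1+\lfloor\log h\rfloor$ and $n=\lceil h^2/\delta^2\rceil$ gives $\rho(h)\le C\delta^2$. Also $\mathcal C\asymp\delta^2\log m$, attained up to a constant at $n=\lceil m/\delta^2\rceil$. Therefore
$$R_{\rm obl}\asymp\delta^2\log^*m,\qquad R_{\rm cut}\asymp R_{\rm ad}\asymp\delta^2\log m.$$
All the terms of $\mathcal R$ have the same order here, so the iterated logarithm is part of the minimax rate.

**The largest loss from one cutoff.** For all $m$ and $N$,
$$\sup_{\text{profiles}}\frac{R_{\rm cut}}{R_{\rm obl}}\asymp\min\{\sqrt m,\ \log(2+N/m)\}.$$
For the upper bound we may assume $\mathcal R\le1$. A pair $(g,n)$ attaining $\rho(m)$ then has $g\le\log(N/m)$, and $\mathcal C\le g\rho(m)$. Also $\mathcal C\le h\rho(h)$ for $h=\lceil\sqrt m\rceil$.

For the lower bound, let $g\le\sqrt m$ be the largest integer with $mge^g\le N$. We may assume $g\ge2$, since otherwise the right side is bounded. Take $\beta_i=0$ for $i\le m$ and $\beta_i=1$ afterwards. Then $\mathcal C\ge1$. The chain $m>g>1$ with cutoffs $N$ and $m$ costs at most $5/g$, so (4) gives $R_{\rm obl}\le C/g$.

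**Networks under power-law relevance.** Fix $d,K,p,\kappa$ and $\gamma\in(0,1)$. Let $m$ be large, $N\ge m$ and $\alpha_i=0.99\,i^{-\gamma}$. The sum $A_n$ reaches order $\log m$ at $n\asymp(\log m)^{1/(1-\gamma)}$, where $\beta_n\asymp\log\log m$. By Theorem 3(b) and (c), the minimax error at confidence $9/10$ under oblivious contamination is $\Theta(\log\log m)$. By Theorem 3(d), it is $\Theta(m)$ under adaptive contamination.

Every cutoff rule has error $\Omega(m)$, even under oblivious contamination. For $n\le c\ell$, apply Theorem 3(c) to the truncated list. For larger $n$, we have $\alpha_i+\alpha_{n+1-i}\le1$ for all $i\le n$. Let $P$ and $P'$ be models whose networks are a maximum matching and the empty graph, and give rank $i$ the law
$$\alpha_iP+\alpha_{n+1-i}P'+(1-\alpha_i-\alpha_{n+1-i})U.$$
Exchanging $P$ and $P'$ only reverses the top $n$ documents, which a cutoff rule cannot detect. Under one of the two models, its error is at least $(m-1)/2$ with probability at least $1/2$.

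## 5 Conclusion

For a known relevance profile, we determined the capped minimax error for a Gaussian mean under both oblivious and adaptive contamination. One cutoff is optimal in the adaptive case. In the oblivious case a cascade is optimal, and the rate is a sum over $1+\log^*m$ scales. For sparse copula networks, keeping the order of the list can reduce the error from $\Theta(m)$ entities to $\Theta(\log\log m)$. Efficient algorithms, adaptation to an unknown profile and the sharp dependence on $\kappa$ in Theorem 3 remain open.

## References

[1] A. Arampatzis, J. Kamps and S. Robertson. Where to stop reading a ranked list? Threshold optimization using truncated score distributions. *SIGIR*, 2009.

[2] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.

[3] A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 1984.

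[4] C. Canonne, S. Hopkins, J. Li, A. Liu and S. Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. *FOCS*, 2023.

[5] M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. *STOC*, 2017.

[6] S. Chaudhuri, J. Li and T. A. Courtade. Robust estimation under heterogeneous corruption rates. *NeurIPS*, 2025.

[7] M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 2018.

[8] W.-K. Chen, N. Dafnis and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 2015.

[9] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[10] I. Diakonikolas, D. Kane and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.

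[11] J. Fan, H. Liu, Y. Ning and H. Zou. High dimensional semiparametric latent graphical model for mixed data. *JRSS B*, 2017.

[12] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[13] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

[14] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

[15] Z. Song, J. Fang, K. Li, T. Xia and C. Wang. Tail-aware adaptive-k: query-adaptive context selection for retrieval-augmented generation. arXiv:2606.11907, 2026.

[16] C. Yang, L. Gan, Z. Wang, J. Shen, J. Xiao and J. Han. Query-specific knowledge summarization with entity evolutionary networks. *CIKM*, 2019.
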